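# On the Power of Few Priority Updates in Learning-Augmented Treaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented Treap adapts to its input by changing priorities. Chen and Chen (2022) showed that one predicted change per access gives the Working-Set Bound. We ask how many changes a Treap needs in order to compete with the optimal offline binary search tree.

We determine the trade-off up to a $\mathrm{poly}(\log\log n)$ factor. For $1\le B\le\log n$, a Treap with perfect predictions and one update per $B$ accesses can be $O(B(\log\log n)^{6.42})$-competitive, and no such Treap is better than $\Omega(B)$-competitive. In particular, $o(1)$ updates per access suffice for a $\mathrm{poly}(\log\log n)$ ratio. In contrast, the best ratio is $\Theta(\log n)$ if only the accessed item may be updated, or if the budget is a constant number of rotations per access.

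## 1 Introduction

Algorithms with predictions [MV20] take advice about their input from a learned oracle. For binary search trees (BSTs), Treaps [AS89] are a convenient way to take such advice: the oracle supplies priorities, and the priorities determine the tree. Lin, Luo, and Woodruff [LLW22] used predicted frequencies as priorities. Chen and Chen [CC22] obtained static optimality on all inputs, and obtained the Working-Set Bound by letting priorities change. One of their schemes updates only the accessed item. Another lets the oracle name a set $U_i$ of items to update at time $i$. They asked whether learning-augmented BSTs can reach Dynamic Optimality, and what should be predicted.

If $\sum_i|U_i|$ is unlimited, an oracle can dictate the optimal tree step by step. This takes up to $\Theta(\log n)$ predictions per access, while the first scheme above needs only one. We therefore treat priority updates as the scarce resource and ask:

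- How close to the optimal offline BST can a Treap come with one update per access, or one per $B$ accesses?
- Does it matter which items are updated?

As in [CC22], an update is charged the depth of its item before and after the change. To our knowledge, for any constant number of updates per access, the best ratio that follows from earlier work is the $O(\log n)$ of a static balanced tree, even with perfect predictions.

Our starting point is geometric. Draw each update as a point (key, time). If every update lifts its item to the root, the cost is governed by the number of pairs of points that span an empty axis-parallel rectangle. This number can be quadratic even when the optimal cost $\mathrm{OPT}$ is linear. The main technical result, proved in Section 3, is that a few extra points bring it close to $\mathrm{OPT}$. Throughout, $\gamma:=\log 9/\log(3/2)<5.42$.

**Theorem 1.1.** [Sparse Supersets] Let $P$ be a set of $N$ points in general position and let $0<\varepsilon\le1$. There is a set $Y\supseteq P$ of at most $(1+\varepsilon)N$ points in general position in which the number of pairs spanning an empty rectangle is
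$$O\left(\varepsilon^{-2}\cdot\mathrm{OPT}(P)\cdot\log^{\gamma}\left(2+\frac{N\log N}{\mathrm{OPT}(P)}\right)\right).$$

**Remark 1.2.** The construction is randomized, runs in polynomial time, and does not need an optimal BST. It uses the future through queries of one kind: which key in a given interval occurs next?

**Near-Optimality with Few Updates** Combining Theorem 1.1 with small $\varepsilon$-nets gives our upper bound.

**Informal Theorem 1.3.** [Upper Bound] Given perfect predictions, a Treap can serve any sequence $X$ of $m$ accesses with $m/B$ priority updates at total cost $O(B(\log\log n)^{\gamma+1}\cdot\mathrm{OPT}(X))$.

Every update in this schedule lifts an item to the root, so the oracle only has to name items. The same method shows that plain Move-to-Root becomes $\mathrm{poly}(\log\log n)$-competitive once $o(m)$ well-chosen accesses are inserted.

**Limits of Predictions** The linear dependence on $B$ is necessary, and so is the freedom to choose the updated item.

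**Informal Theorem 1.4.** [Lower Bounds] Even with perfect predictions, the competitive ratio is

- $\Omega(\min\{B,\log n\})$ for Treaps with $m/B$ updates;
- $\Omega(\log n)$ for BSTs with $O(m)$ rotations;
- $\Omega(\log n)$ for Treaps that update only the item just accessed.

**Outline** Section 1.1 reviews related work, and Section 2 sets up the model and its geometry. Sections 3, 4, and 5 prove Theorems 1.1, 1.3, and 1.4, respectively.

### 1.1 Related Works

**Learning-Augmented Search Trees** The follow-up [CCCLPS23] to [CC22] extends composite priorities to B-Trees. It notes a trade-off between the cost of updating scores and their benefit, and its dynamic benchmark is the Working-Set Bound.

**Dynamic Optimality** Sleator and Tarjan [ST85] conjectured that Splay trees are $O(1)$-competitive. Tango trees are $O(\log\log n)$-competitive [DHIP07]. The same ratio was recently shown for Greedy [Lew26], and nearly the same for Splay [CHH+26]. These trees need no predictions, but their restructuring is unrestricted.

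The closest technique to ours is the simulation embedding of Levy and Tarjan [LT19], which turns an optimal execution into a supersequence that Splay serves cheaply. Its length is bounded only by $O(\mathrm{OPT}(X))$. Our supersequences have length $(1+\varepsilon)m$ and are served by Move-to-Root [AM78], whose interpretation as a Treap is also discussed in [LT19].

**Limited Restructuring** Bender, Farach-Colton, and Kuszmaul [BFK22] introduced speed-limited offline trees in external memory. Iacono [Iac26] showed that competing with offline BSTs that rotate once per access is as hard as Dynamic Optimality. He expected that such trees are not themselves optimal, which Theorem 5.2 confirms. Theorems 5.1 and 5.2 adapt Wilber's alternation argument [Wil89] to sequences with repeated accesses.

**Empty Rectangles** A linear number of points can pierce all rectangles spanned by a point set; see [ADH14]. Our difficulty is that the added points span rectangles of their own. We control these through the z-rectangles of Lecomte and Weinstein [LW20]. The points we add are a finite, one-slope variant of the *core points* of Landry, Minsky, and Taylor [LMT23] from the theory of veering triangulations. Lemma 3.3 is related to their monotonicity lemma for core points.

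## 2 Preliminaries

Items come from $[n]$, where $n\ge16$, and $X=(x(1),\dots,x(m))$ is the access sequence. We write $[x,y]$ for the items between $x$ and $y$ inclusive, in either order. Logarithms are binary, and the root has depth $1$. A Treap is the unique BST that is max-heap ordered by given distinct priorities.

**Observation 1** ([AS89]). Item $y$ is an ancestor of $x$ if and only if $y$ has the largest priority in $[x,y]$.

**Definition 2.1** (Schedule). A *schedule* for $X$ consists of initial priorities and a list of *updates* interleaved with the accesses. An update gives one item a new priority, and costs the sum of the item's depths before and after. An access costs the depth of its item. A *lift* is an update that makes its item the root.

We write $\mathrm{OPT}(X)$ for the optimal offline BST cost. The algorithm chooses its initial tree. For each access it touches a connected set containing the root and the item, may rearrange that set, and pays its size. In particular, $\mathrm{OPT}(X)\ge m$.

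A point $u$ has a key $u.x$ and a time $u.t$. A set is in *general position* if its keys are distinct and its times are distinct. For such a set $P$, let $\mathrm{OPT}(P)$ be the optimal cost of accessing its keys in time order. We represent $X$ by
$$P_X:=\{(x(i)+i/(4m),\ i): i\in[m]\}.$$

**Lemma 2.2.** Let $P\subseteq Q$ be in general position. Then

1. $\mathrm{OPT}(P)\le \mathrm{OPT}(Q)$;
2. $\mathrm{OPT}(Q)=O(\mathrm{OPT}(P)+|Q\setminus P|\log|Q|)$;
3. $\mathrm{OPT}(P_X)\le4\,\mathrm{OPT}(X)$.

*Proof.* The first claim is standard. In the geometric view of [DHIKP09], a solution stays feasible when an unused row or column is merged with a neighbor.

For the second, hang the additional keys below the leaves of an optimal execution for $P$. By [BCFL12, Theorem 5], any execution can be converted, at a constant factor in cost, into one whose tree always has logarithmic height. Serve the additional accesses in that tree without rotations.

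For the third (compare [CGKMS15, Appendix E]), replace each node $x$ by a node $x^-$ with right child $x^+$. Store the copies of $x$ in the left subtree of $x^+$, initially as a right path. Touch $x^-$ and $x^+$ whenever $x$ is touched. When a copy is accessed, rotate the next copy above it. This costs at most $2\,\mathrm{OPT}(X)+2m$, and the auxiliary keys can be removed as in the first claim. $\square$

Let $\square(u,v)$ be the open rectangle with opposite corners $u$ and $v$. We say that $u$ *sees* $v$ in $P$ if $\square(u,v)\cap P=\emptyset$, whether or not $u,v\in P$. We write $u\prec v$ if $u$ is both left of and earlier than $v$.

An *edge* of $P$ is a pair of its points that see each other. It is *rising* if the points are comparable under $\prec$, and *falling* otherwise. The numbers of rising, falling, and all edges are $e_+(P)$, $e_-(P)$, and $e(P)$.

**Definition 2.3** (Lists and Pairs). The points of $P$ that a point $w$ sees in one quadrant form a monotone staircase, which we list from left to right. The *lower list* of $w$ holds those with $u\prec w$, and the *upper list* holds those with $w\prec u$. Times decrease along both lists. Two consecutive members of the lower list of some $w\in P$ form a *lower pair* of $P$, with *apex* $w$. *Upper pairs* are defined in the same way.

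**Observation 2.** Two members $a,b$ of a list of $w$ are consecutive if and only if they see each other.

Indeed, any member between them lies in $\square(a,b)$. Conversely, if $v\in P\cap\square(a,b)$, then $w$ sees $v$ or a point of $P\cap\square(v,w)$, and that point is listed between $a$ and $b$.

**Definition 2.4** (Pinwheel). Let $a,b,c,d\in P$ lie on the left, bottom, top, and right sides of a rectangle whose interior misses $P$. They form a *pinwheel*

- of type 1 if $a.x<b.x<c.x<d.x$ and $b.t<d.t<a.t<c.t$;
- of type 2 if $a.x<c.x<b.x<d.x$ and $b.t<a.t<d.t<c.t$.

Let $h(P)$ be the larger of the two pinwheel counts, and let $g(P):=h(P)+|P|$.

Mirroring the key axis exchanges the two types, so it preserves $h$ and $g$. It also exchanges rising and falling edges.

**Lemma 2.5** ([Wil89; LW20]). $g(P)=O(\mathrm{OPT}(P))$.

Specifically, pinwheels of type 2 are the z-rectangles of [LW20]. Their Lemma 24 bounds the number of these by half of Wilber's Funnel Bound, which is $O(\mathrm{OPT}(P))$. Type 1 follows by mirroring. We also need the following variant of their counting argument.

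**Lemma 2.6.** Fix a type. The map from pinwheels of that type to $\{a,b\}$ is an injection into the lower pairs, and it misses at most $|P|$ of them. The same holds for $\{c,d\}$ and the upper pairs. Hence the number of lower pairs and the number of upper pairs both lie between $h(P)$ and $g(P)$.

*Proof.* Exchanging the axes swaps the types and preserves lower pairs. A half-turn preserves the types and swaps lower and upper pairs. So it suffices to treat type 1 and lower pairs.

In a pinwheel of type 1, $\{a,b\}$ is a lower pair with apex $c$. The pair determines the pinwheel:

- $d$ is the leftmost point right of $b$ with time in $(b.t,a.t)$;
- $c$ is the earliest point later than $a$ with key in $(a.x,d.x)$.

Conversely, take a lower pair with $a$ left of $b$ and with apex $q$. Suppose the point $d$ just described exists. Then $d.x>q.x$ because $b$ sees $q$. So $c$ exists and $c.t\le q.t$, and $c.x\ge q.x$ because $a$ sees $q$. The bounding box is empty by the choice of $c$ and $d$ and because $a$ sees $b$. We obtain a pinwheel of type 1.

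If $d$ does not exist, let $c$ be the rightmost member of the upper list of $b$. Then $a.t<c.t\le q.t$, so $\square(a,c)\subseteq\square(a,q)\cup\square(b,c)$ is empty. Thus $a$ is the left neighbor of $b$ in the lower list of $c$. So $b$ determines $a$, and there are at most $|P|$ such pairs. $\square$

## 3 Supersets with Few Empty Rectangles

This section proves Theorem 1.1. We define $2|P|$ candidate points, called pivots, and add a random $1/\sigma$ fraction of them. This divides the number of rising edges by about $\sigma$, up to an additive $O(\sigma^2g(P))$. It increases the falling edges and the pinwheels only by constant factors. We then mirror the plane and repeat, with rapidly decreasing values of $\sigma$.

**Definition 3.1** (Pivot). Let $\eta>0$ be less than a third of every difference between two keys, or two times, of $P$. A *search* at time $\tau$ maintains an open key interval $(l,r)$, initially $\mathbb R$, and alternates between two steps.

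- A *past step* picks the latest point of $P$ before $\tau$ with key in $(l,r)$, and sets $l$ to its key.
- A *future step* picks the earliest point of $P$ after $\tau$ with key in $(l,r)$, and sets $r$ to its key.

The search stops when a step finds no point. Its *pivot* is $(l+\eta,\tau)$ if a future step failed, and $(r-\eta,\tau)$ if a past step failed. For each $u\in P$ we run two searches: one at time $u.t+\eta$ that begins with a past step, and one at time $u.t-\eta$ that begins with a future step. Both pick $u$ first.

**Lemma 3.2.**

1. Consecutive picks of a search form a rising edge. Each rising edge $p\prec q$ is picked consecutively in the order $p,q$ by exactly one search, and in the order $q,p$ by exactly one search.
2. The lower and upper lists of a pivot consist exactly of the picks of its past and future steps, respectively. Consecutive members of these lists form lower and upper pairs of $P$, respectively.
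3. $P$ together with all pivots is in general position.

*Proof.* (1) If $p\prec q$ are consecutive picks, the choice of $p$ shows that $\square(p,q)$ is empty before $\tau$, and the choice of $q$ shows that it is empty after $\tau$. The search therefore obeys the following rules, and stops when the named point does not exist.

- After $p,q$, it picks the right neighbor of $p$ in the lower list of $q$.
- After $q,p$, it picks the left neighbor of $q$ in the upper list of $p$.
- After an initial past pick $p$, it picks the rightmost member of the upper list of $p$.
- After an initial future pick $q$, it picks the leftmost member of the lower list of $q$.

Under these rules each ordered edge has exactly one predecessor, which is an ordered edge or the start of a search. Passing to a predecessor widens the key interval, so tracing back reaches a unique start.

(2) Every pick sees the pivot $z$, by its choice. Suppose that $v\in P$ sees $z$, that $v\prec z$, and that $v$ is never picked. While $v.x\in(l,r)$, a past step picks a point $p\prec z$ later than $v$. Since $p\notin\square(v,z)$, it is left of $v$. Future steps keep $r>z.x>v.x$. So $v.x$ stays in $(l,r)$, and no past step fails. Then $z.x=l+\eta<v.x$, a contradiction. The upper list is symmetric. For two consecutive members of either list, the pick made between them is an apex.

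(3) The times are distinct by definition. A search with pivot key $p.x+\eta$ ends with the leftmost member of the upper list of $p$ followed by $p$, or consists of $p$ alone if that list is empty. By (1) it is unique. Keys of the form $q.x-\eta$ are symmetric. $\square$

The next lemma is the reason pivots do little harm, even when many of them fall in one empty rectangle.

**Lemma 3.3.** No two pivots $z\prec z'$ see each other in $P$.

*Proof.* Suppose they do. Call $p\in P$ *bad* if it is a past pick of both searches, the search for $z$ picks some $q$ just before $p$, the search for $z'$ picks some $q'$ just after $p$, and
$$z'.x<q.x\le q'.x.$$

*A bad point exists.* In the search for $z$, consider the first future step that fails or picks a point left of $z'$. There is such a step, since otherwise the search ends with $z.x=r-\eta\ge z'.x$. Let $r>z'.x$ be the right end of the interval just before this step. Let $s$ be the time of the point it picks, with $s=\infty$ if it fails.

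Since $z$ sees $z'$, we have $s>z'.t$. So this is not the first step of the search, for which $s=z.t+\eta<z'.t$. It therefore follows a past pick $p$. The rectangle $(p.x,r)\times(p.t,s)$ misses $P$ and contains $z'$. By Lemma 3.2(2), $p$ is also a past pick for $z'$.

Since $z'.x>z.x\ge p.x+\eta$, the search for $z'$ continues after $p$. It picks a member $q'$ of the upper list of $p$ that is right of $z'$. After $p$, the search for $z$ picks the rightmost member of this list with key below $r$, and that member is left of $z'$ or does not exist. Hence $r\le q'.x$. So $r$ is finite and is the key of the pick $q$ preceding $p$. Thus $p$ is bad.

*There is no leftmost bad point.* Let $p$ be bad, with $q$ and $q'$ as in the definition. Since $z'.t>z.t\ge p.t+\eta$, the search for $z'$ did not start at $p$. Just before $p$ it picked $q''$, the right neighbor of $q'$ in the upper list of $p$. So $q''$ is right of $q$, and
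$$z.t<z'.t<q''.t<q.t.$$
In particular $z.t\ne q.t-\eta$, so the search for $z$ did not start at $q$. Let $p^\circ$ be its pick just before $q$.

Now $p^\circ\prec z'\prec q$ and $p^\circ$ sees $q$, so $p^\circ$ is in the lower list of $z'$. Also $p^\circ$ sees $p$, because they are consecutive in the lower list of $q$. By Observation 2 they are consecutive in the lower list of $z'$. Hence the search for $z'$ picks $p^\circ,q'',p$ in succession.

Thus $q''$ is in the upper list of $p^\circ$, to the right of $q$. So $q$ has a right neighbor $q^\circ$ in that list, and the search for $z$ picks $q^\circ$ just before $p^\circ$. We have $z'.x<q^\circ.x\le q''.x$. So $p^\circ$ is bad and lies left of $p$, which is impossible for the leftmost bad point. $\square$

Next, we show that most rising edges contain many pivots. For a rising edge $f=(p,q)$, let $w(f)$ be the number of pivots in $\square(p,q)$.

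**Lemma 3.4.** For every integer $s\ge0$, at most $2s^2g(P)$ rising edges have $w(f)\le s$.

*Proof.* For a rising edge $f=(p,q)$ with $p\prec q$, let $p^+$ be the right neighbor of $p$ in the lower list of $q$. Let $q^+$ be the right neighbor of $q$ in the upper list of $p$. Define $\lambda f=(p^+,q)$ and $\mu f=(p,q^+)$. Both are injective partial maps on rising edges. Call $f$ *flat* if $p^+$ and $q^+$ exist and see each other. In that case Observation 2 gives $\lambda\mu f=\mu\lambda f=(p^+,q^+)$.

We first count the edges that are not flat. For at most $|P|$ edges, $p^+$ does not exist. Otherwise $q$ is an apex of $\{p,p^+\}$. If this pair has another apex $\hat q$ right of $q$, then $q^+$ exists and
$$\square(p^+,q^+)\subseteq\square(p,q^+)\cup\square(p^+,\hat q),$$
so $f$ is flat. Each lower pair thus accounts for at most one non-flat edge. By Lemma 2.6 there are at most $2g(P)$ non-flat edges.

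Discard $f$ if $\lambda^i\mu^jf$ is defined and non-flat for some $0\le i,j<s$. By injectivity, at most $2s^2g(P)$ edges are discarded. For any other $f$, induction on $i$ gives points $p_0,\dots,p_s$ and $q_0,\dots,q_s$ with $\lambda^i\mu^jf=(p_i,q_j)$ for $0\le i,j\le s$. Within this grid, $\lambda$ increments $i$ and $\mu$ increments $j$.

For each $0\le k\le s$, the search that picks $p_0,q_k$ continues with $p_1,q_{k-1},\dots,p_k,q_0$. Its pivot lies in $\square(p_0,q_0)$. These $s+1$ searches are distinct, so $w(f)>s$. $\square$

**Lemma 3.5.** For every $\sigma\ge1$ there is a set $A$ of at most $6|P|/\sigma$ pivots such that $P'=P\cup A$ satisfies
$$e_+(P')\le \frac{6e_+(P)}{\sigma}+18\sigma^2g(P),\qquad e_-(P')\le4e_-(P)+5|P|,\qquad g(P')\le3g(P)+9|P|.$$

*Proof.* *Rising edges.* Put each pivot in $A$ independently with probability $1/\sigma$. Let $\xi$ be a geometric random variable with $\Pr[\xi\ge k]=(1-1/\sigma)^k$ for integers $k\ge0$. An old rising edge $f$ survives with probability $\Pr[\xi\ge w(f)]$. By Lemma 3.4, the expected number of survivors is at most
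$$2g(P)\,\mathbb E[\xi^2]\le4\sigma^2g(P).$$

By Lemmas 3.2(2) and 3.3, every new rising edge joins a pivot to one of its picks. By Lemma 3.2(1), the searches make $2e_+(P)+2|P|$ picks in total. Hence
$$\mathbb E[e_+(P')]\le2e_+(P)/\sigma+6\sigma^2g(P),\qquad \mathbb E|A|=2|P|/\sigma.$$
By Markov's inequality, with probability at least $1/3$ neither quantity exceeds three times its expectation. Fix such a set $A$. The other two bounds hold for every $A$.

*Falling edges.* Consider the southeast list or the northwest list of a point in $P'$. Consecutive members form a rising edge, so by Lemma 3.3 they are not both pivots. Each such list therefore has at most one more pivot than it has points of $P$.

At most $e_-(P)$ falling edges have both ends in $P$. Summing over the southeast lists of points of $P$, at most $e_-(P)+|P|$ falling edges have only their southeast end in $A$. Symmetrically, the same bound holds for those with only their northwest end in $A$. Summing over the southeast lists of pivots, at most $e_-(P)+|P|+|A|$ have both ends in $A$. Since $|A|\le2|P|$, the total is at most $4e_-(P)+5|P|$.

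*Pinwheels.* By Lemma 2.6, $h(P')$ is at most the number of lower pairs $\{a,b\}$ of $P'$, where $a$ is left of $b$. We count these in three groups.

- Suppose $a,b\in P$. Then they form a lower pair of $P$. This follows from Observation 2, together with Lemma 3.2(2) when the apex is a pivot. There are at most $g(P)$ such pairs.
- Suppose $b\in A$. All but $|P'|$ of these pairs extend to a type 1 pinwheel of $P'$, in which $b\prec c$ and $b\prec d$. By Lemma 3.3, $c,d\in P$. They are consecutive in the upper list of $b$ in $P$, so they form an upper pair of $P$. Since $\{c,d\}$ determines the pinwheel, this group has at most $g(P)+|P'|$ pairs.
- Suppose $a\in A$. The same argument applies with type 2, in which $a\prec c$ and $a\prec d$.

Thus $h(P')\le3g(P)+2|P'|$. The claim follows because $|P'|\le3|P|$. $\square$

It remains to iterate this lemma.

*Proof of Theorem 1.1.* A *round* with parameter $\sigma$ applies Lemma 3.5, mirrors the key axis, applies the lemma again, and mirrors back. For an absolute constant $c\ge1$, it turns a set $Q$ into $Q'\supseteq Q$ with
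$$|Q'|\le\left(1+\frac6\sigma\right)^2|Q|,\qquad e(Q')\le c\left(\frac{e(Q)}{\sigma}+\sigma^2g(Q)\right),\qquad g(Q')\le9g(Q)+54|Q|.\tag{1}$$

Set $\sigma_j:=2c\,(48/\varepsilon)^{(3/2)^j}$. For $j\ge1$ we have $\sigma_{j-1}^3=2c\sigma_j^2$ and $\sigma_j\ge2\sigma_{j-1}$. Let $R\ge0$ be least with $\sigma_R^3\ge N$. Starting from $P$, run rounds with parameters $\sigma_R,\sigma_{R-1},\dots,\sigma_0$, and let $Y$ be the result.

*Size.* After round $j$, the number of points is at most $N\exp(24/\sigma_j)\le N(1+48/\sigma_j)$. In particular, $|Y|\le(1+\varepsilon)N$.

*Pinwheels.* Let $L:=2+N\log N/\mathrm{OPT}(P)$, and let $J\ge0$ be least with $\sigma_J\ge L$. Then $J\le1+\log_{3/2}\log L$. The rounds with $j\ge J$ add at most $48N/L$ points in total. By Lemmas 2.2 and 2.5, $P$ and every set produced by these rounds have $g=O(\mathrm{OPT}(P))$.

At most $J$ rounds remain. By (1), each multiplies $g+14N$ by at most $9$. So all sets in the process satisfy $g\le G$ for some
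$$G=O(9^J\,\mathrm{OPT}(P))=O(\mathrm{OPT}(P)\log^\gamma L).$$

*Edges.* We claim that there are at most $\sigma_j^3G$ edges before round $j$. For $j=R$ this holds because $e(P)\le N^2$ and $G\ge N$. If it holds for $j$, then by (1) round $j$ leaves at most $2c\sigma_j^2G$ edges. For $j\ge1$ this equals $\sigma_{j-1}^3G$. For $j=0$ it gives $e(Y)=O(\varepsilon^{-2}G)$. $\square$

## 4 Near-Optimality given Few Priority Updates

We now prove Theorem 1.3. First, we turn a point set into a schedule. The *item* of a point is the integer nearest to its key.

**Lemma 4.1.** Let $P_X\cup Y$ be in general position, with the items of all points in $[n]$, and let $b\ge1$ be an integer. Suppose that every open axis-parallel rectangle that misses $Y$, bounded or not, contains fewer than $b$ points of $P_X$. Then $X$ has a schedule with $|Y|$ updates, all of them lifts, of cost $O(b\,(m+|Y|+e(Y)))$.

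*Proof.* For each $y\in Y$, lift the item of $y$ at time $y.t$. If $y\in P_X$, do so just after that access. The initial priorities form three classes, from highest to lowest:

1. items that will be lifted, with an earlier first lift ranked higher;
2. other items that will be accessed;
3. all remaining items.

Fix $w\in P_X\cup Y$ with item $x$. Let $v(w)$ be the number of points of $Y\setminus\{w\}$ that $w$ sees in $Y$. Consider a proper ancestor $j$ of $x$ just before time $w.t$. It has the largest priority in $[x,j]$, so it belongs to one of the first two classes.

Suppose $j$ is in the first class. Let $y$ be its latest lift so far, or its first lift if it has had none. A point of $Y\cap\square(w,y)$ would belong to an item of $[x,j]$ with a larger current priority than $j$. So $w$ sees $y$, and there are at most $v(w)$ such ancestors.

Suppose $j$ is in the second class. Then no item of $[x,j]$ is ever lifted, so the vertical strip of these items contains fewer than $b$ accesses. Hence there are fewer than $b$ such ancestors on each side of $x$. Altogether, the depth of $x$ is at most $v(w)+2b$.

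It remains to sum $v(w)$. Over $w\in Y$ the sum is $2e(Y)$. For the other points, fix $y\in Y$ and a quadrant in which its list in $Y$ has $d$ members. The locations in this quadrant that see $y$ are covered by $d+1$ open rectangles missing $Y$, one for each gap of the list, including the two ends. These contain at most $b(d+1)$ points of $P_X$. Therefore
$$\sum_{w\in P_X\setminus Y}v(w)\le b\,(2e(Y)+4|Y|).\qquad\square$$

The hypothesis on rectangles is supplied by a theorem of Aronov, Ezra, and Sharir.

**Lemma 4.2** ([AES10]). For any $m$ points in the plane and $1\le b\le m$, there is a subset of size $O((m/b)\log\log(4m/b))$ that meets every axis-parallel rectangle containing at least $b$ of the points.

**Theorem 4.3** (Formal Version of Theorem 1.3). Let $1\le B\le\log n$. Every $X\in[n]^m$ has a schedule with at most $m/B$ updates, all of them lifts, of cost
$$O\left(B\,(\log\log n)^{\gamma+1}\cdot\mathrm{OPT}(X)\right).$$

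*Proof.* First suppose that $m\le2n^2$. We use at most $m/(2B)$ lifts in this case. Let $b:=\lceil CB\log\log n\rceil$ for a large constant $C$. If $m<b$, apply Lemma 4.1 with $Y=\emptyset$.

Otherwise, Lemma 4.2 gives $S\subseteq P_X$ with $|S|\le m/(4B)$. Apply Theorem 1.1 to $S$ with $\varepsilon=1$. By Lemma 2.2, $|S|\le\mathrm{OPT}(S)\le4\,\mathrm{OPT}(X)$. So we obtain $Y\supseteq S$ with
$$|Y|\le m/(2B),\qquad e(Y)=O((\log\log n)^\gamma\,\mathrm{OPT}(X)).$$
The offsets $\eta$ in the construction can be taken arbitrarily small and generic. We may thus assume that the items of all points lie in $[n]$ and that $P_X\cup Y$ is in general position. Lemma 4.1 gives the claimed cost.

For longer sequences, cut $X$ into blocks of length between $n^2$ and $2n^2$ and treat each as above. The optima of the blocks sum to at most $\mathrm{OPT}(X)$. Before each block after the first, install its initial priority order by lifting all items from lowest to highest. This costs $O(n^2)$ and uses $n\le n^2/(2B)$ lifts, which the block can afford. $\square$

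The same $n$ lifts allow any prescribed initial tree, at a one-time cost of $O(n^2)$. The oracle needs to look only $O(n^2)$ accesses ahead.

**Corollary 4.4.** For $0<\varepsilon\le1$, every $X\in[n]^m$ has a supersequence of length at most $(1+\varepsilon)m$ on which Move-to-Root, from a suitable initial tree, costs $O(\varepsilon^{-2}(\log\log n)^\gamma\,\mathrm{OPT}(X))$.

*Proof.* If $\varepsilon<2/n$, the trivial bound $nm$ suffices. Otherwise use the same blocks. In each, apply Theorem 1.1 with parameter $\varepsilon/2$ to all of the block's points, and then Lemma 4.1 with $b=1$. Resetting between blocks adds at most $n\le\varepsilon n^2/2$ lifts per block. The lifts form a supersequence of $X$, and a lift is exactly a Move-to-Root access. $\square$

### 4.1 Robustness

The oracle may propose a poor schedule. A standard fallback limits the damage.

**Proposition 4.5.** Given any schedule of cost $K$, revealed online, a Treap can serve $X$ at cost $O(\min\{K,(m+n^2)\log n\})$ with at most $2n\lceil m/n^2\rceil$ additional updates.

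*Proof.* In each block of $n^2$ accesses, follow the schedule until the cost of doing so exceeds $n^2\log n$. If this happens, use $n$ updates to balance the tree and keep it fixed for the rest of the block. Then use $n$ more updates to restore the schedule's current priorities. The fallback costs $O(n^2\log n)$, and it occurs only after the schedule has itself spent $n^2\log n$ in that block. $\square$

## 5 Lower Bounds given Perfect Predictions

This section proves Theorem 1.4. The bounds hold for every schedule of the stated kind, and so for every oracle and every choice of random bits.

**Theorem 5.1** (Formal Version of Theorem 1.4, first part). For every $B\ge4$ there are arbitrarily long sequences $X$ on which every schedule with at most $m/B$ updates costs $\Omega(\min\{B,\log n\}\cdot\mathrm{OPT}(X))$. This holds even if updates cost nothing.

*Proof.* Let $k:=\lfloor\log n\rfloor$ and $r:=\lfloor B/4\rfloor$. Visit the items $1,\dots,2^k$ in bit-reversal order, for any number of passes. Each visit consists of $r$ consecutive accesses. Let $V$ be the number of visits, so that $m=rV$. A balanced tree can rotate each visited item to the root and back, so $\mathrm{OPT}(X)=O(V(r+k))$.

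For each dyadic interval $I$ of at least two items, the visits to $I$ alternate between its halves. Group them into disjoint pairs of consecutive visits. This gives $V/2$ pairs for each of the $k$ interval lengths. The *top* of $I$ is its item of least depth, which is an ancestor of all of $I$. Call a pair *clean* if the top of $I$ stays in one half of $I$ from the pair's first access to its last.

In a clean pair, one visit is to an item $x$ in the other half. During each of its $r$ accesses, $x$ has an ancestor $y$ such that $I$ is the smallest dyadic interval containing $x$ and $y$. Different intervals give different ancestors. So the accesses cost at least $r$ times the number of clean pairs.

An update can change the top only of the $k$ intervals containing its item, so it spoils at most $k$ pairs. There are at most $m/B\le V/4$ updates, so at least $kV/4$ pairs are clean. The cost is at least $rkV/4$, and the ratio is $\Omega(rk/(r+k))$. $\square$

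### 5.1 Other Restrictions on Updates

A priority update can act on all $k$ interval lengths at once. A rotation cannot.

**Theorem 5.2.** Let $1\le u\le\lfloor\log n\rfloor/4$. There are arbitrarily long sequences $X$ on which every BST that makes at most $um$ rotations costs $\Omega((\log n)/u)\cdot\mathrm{OPT}(X)$.

*Proof.* Use the same sequence with $r:=\lfloor k/(4u)\rfloor$. Rotating a child $y$ above its parent $p$ changes the top of $I$ only if $I$ contains both, and then changes it from $p$ to $y$. The top switches halves only if $I$ is the smallest dyadic interval containing them. So each rotation spoils at most one pair. Since $um\le kV/4$, at least $kV/4$ pairs are clean, and the ratio is $\Omega(r)$. $\square$

Finally, we consider the update rule of [CC22, Theorem 1.4], with arbitrary predicted priorities.

**Theorem 5.3.** Suppose that between accesses $i$ and $i+1$ only $x(i)$ may be updated. Let $X$ consist of at least two passes over $1,2,\dots,n$. Then $\mathrm{OPT}(X)=O(m)$, but every schedule costs $\Omega(m\log n)$.

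*Proof.* A BST serves each pass with $O(n)$ rotations at the root. Now fix a schedule and two consecutive passes. Let $\pi(x)$ be the priority of $x$ once its access and updates in the first of these passes are complete. Let $T$ be the Treap of $\pi$.

At that moment, all items $y\le x$ have priority $\pi(y)$. By Observation 1, the left ancestors of $x$ in $T$ are then its actual ancestors, and the last operation on $x$ has paid for them. When $x$ is accessed in the next pass, all items $y\ge x$ still have priority $\pi(y)$. That access pays for $x$ and its right ancestors in $T$. So the two passes cost at least $\sum_x\mathrm{depth}_T(x)=\Omega(n\log n)$. Summing over disjoint pairs of passes proves the claim. $\square$

## 6 Conclusion

With one priority update per $B$ accesses, the best competitive ratio of a Treap with perfect predictions is $\min\{B,\log n\}$, up to a $\mathrm{poly}(\log\log n)$ factor. A useful object to predict is the next item to lift. No score for the accessed item alone beats a static balanced tree in the worst case.

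Two questions remain. The first is whether $O(1)$ updates per access can give a constant ratio. The losses in our proof come from the growth of the pinwheel count in the last $O(\log\log\log n)$ rounds and from the size of the net. The second is whether a $\mathrm{poly}(\log\log n)$ ratio is possible with $O(1)$ updates per access and no predictions.

## References

[ADH14] B. Aronov, M. Dulieu, and F. Hurtado. "Witness rectangle graphs". *Graphs and Combinatorics*, 2014. arXiv:1108.2058.

[AES10] B. Aronov, E. Ezra, and M. Sharir. "Small-size ε-nets for axis-parallel rectangles and boxes". *SIAM Journal on Computing* 39.7, 2010.

[AM78] B. Allen and I. Munro. "Self-organizing binary search trees". *Journal of the ACM* 25.4, 1978.

[AS89] C. R. Aragon and R. Seidel. "Randomized search trees". *FOCS*, 1989.

[BCFL12] P. Bose, S. Collette, R. Fagerberg, and S. Langerman. "De-amortizing binary search trees". *ICALP*, 2012. Numbering follows arXiv:1111.1665.

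[BFK22] M. A. Bender, M. Farach-Colton, and W. Kuszmaul. "What does dynamic optimality mean in external memory?" *ITCS*, 2022.

[CC22] J. Chen and L. Chen. "On the power of learning-augmented BSTs". arXiv:2211.09251, November 2022.

[CCCLPS23] X. Cao, J. Chen, L. Chen, C. Lambert, R. Peng, and D. Sleator. "Learning-augmented B-trees". Later version of arXiv:2211.09251.

[CGKMS15] P. Chalermsook, M. Goswami, L. Kozma, K. Mehlhorn, and T. Saranurak. "Pattern-avoiding access in binary search trees". *FOCS*, 2015. arXiv:1507.06953.

[CHH+26] P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký, and R. E. Tarjan. "Splay trees are almost dynamically optimal". arXiv:2607.18498, 2026.

[DHIKP09] E. D. Demaine, D. Harmon, J. Iacono, D. Kane, and M. Pătraşcu. "The geometry of binary search trees". *SODA*, 2009.

[DHIP07] E. D. Demaine, D. Harmon, J. Iacono, and M. Pătraşcu. "Dynamic optimality—almost". *SIAM Journal on Computing* 37.1, 2007.

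[Iac26] J. Iacono. "It is sufficient to beat the tortoise: one rotation per access is as hard as dynamic optimality". arXiv:2612.26453, 2026.

[Lew26] M. Lewenstein. "Greedy BST is $O(\log\log n)$-competitive". arXiv:2611.35169, 2026.

[LLW22] H. Lin, T. Luo, and D. Woodruff. "Learning augmented binary search trees". *ICML*, 2022.

[LMT23] M. P. Landry, Y. N. Minsky, and S. J. Taylor. "Flows, growth rates, and the veering polynomial". *Ergodic Theory and Dynamical Systems*, 2023. arXiv:2107.04066.

[LT19] C. C. Levy and R. E. Tarjan. "A foundation for proving Splay is dynamically optimal". arXiv:1907.06310, 2019.

[LW20] V. Lecomte and O. Weinstein. "Settling the relationship between Wilber's bounds for dynamic optimality". *ESA*, 2020. Numbering follows arXiv:1912.02858.

[MV20] M. Mitzenmacher and S. Vassilvitskii. "Algorithms with predictions". arXiv:2006.09123, 2020.

[ST85] D. D. Sleator and R. E. Tarjan. "Self-adjusting binary search trees". *Journal of the ACM* 32.3, 1985.

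[Wil89] R. Wilber. "Lower bounds for accessing binary search trees with rotations". *SIAM Journal on Computing* 18.1, 1989.
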